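# A Lighter Aftertaste: Optimal Generalization Rates for Seasoned Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained generative model can be refined by reweighting it with a discriminator. Husain, De Bortoli and Nock (2026) bound the generalization gap of this recipe by the Rademacher complexity of the discriminator set. We prove their inequality, for the same refined model and any data distribution, with a complexity term that is never larger and can be polynomially smaller. For discriminators of metric entropy $\varepsilon^{-p}$ with $p>2$, the rate improves from $n^{-1/p}$ to $n^{-2/(p+2)}$, and this exponent is optimal. We then give a pruned recipe and show that it is minimax optimal over the refinements of the base model, up to one logarithm, for every base model and every bounded convex symmetric discriminator set. Under misspecification it pays twice the approximation error. With any coefficient below two, no algorithm beats the slow rate.

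## 1 Introduction

A classifier trained to separate data from generated samples also indicates how the generator should be corrected. This idea underlies boosted density estimation (Cranko and Nock, 2019) and discriminator guidance for diffusion models (Kim et al., 2022). Husain et al. (2026) derive both from $f$-divergence duality. Given a model $\mu$, a discriminator set $\mathcal H$ and the empirical distribution $\hat P$ of $n$ draws from $P$, they construct a refinement $\mu^{\mathcal H}$. Their generalization theorem states that, with high probability,

$$
d_{\mathcal H}(P,\mu^{\mathcal H})\le \mathsf D_{f,\mathcal H}(\hat P,\mu)-\mathsf I_f(\mu^{\mathcal H}:\mu)+\text{complexity}+O(n^{-1/2}). \tag{1}
$$

Here $d_{\mathcal H}$ is an Integral Probability Metric (IPM), $\mathsf D_{f,\mathcal H}$ is the discriminator's optimal training value, and $\mathsf I_f$ is the gain from refinement. The complexity term is the Rademacher complexity of the whole discriminator set.

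We show that a small part of that set suffices. The population distance of *every* refinement is nearly attained on one finite set of discriminators. The error in this reduction is the *square* of the covering radius, because refined densities and discriminators are covered by the same cells and the two errors multiply. Our contributions are as follows.

▷ **(Theorem 1)** Inequality (1) with a smaller complexity term, under a Lipschitz condition on $f'^{-1}$. The rate $n^{-1/p}$ becomes $n^{-2/(p+2)}$. A uniform version covers non-convex discriminator sets and inexact training.

▷ **(Theorems 2 and 3)** A pruned recipe with a fast oracle inequality, and a formula that determines the minimax rate of refinement for each individual pair $(\mu,\mathcal H)$ up to a factor $\ln n$.

▷ **(Theorem 4)** Lower bounds showing that the exponent in Theorem 1 and the coefficient in Theorem 2 are optimal, and that the unpruned recipe can miss the minimax rate by a power of $n$.

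## 2 Related Work

Two lines of work are relevant: guarantees for discriminator-based training, and distribution estimation under IPMs.

The duality behind refinement appears in Liu and Chaudhuri (2018) and Birrell et al. (2022). The generalization bounds of Zhang et al. (2017), Birrell (2025) and Husain et al. (2026) all pay for uniform convergence over the training discriminators. Theorem 1 avoids this cost.

For densities of smoothness $\alpha$ and discriminators of smoothness $s$ in dimension $d$, the minimax rate is $n^{-(\alpha+s)/(2\alpha+d)}\vee n^{-1/2}$ up to logarithms (Singh et al., 2018; Liang, 2021). Our exponent is therefore familiar for smoothness classes when $P$ is itself smooth. Theorem 1 needs no smoothness of $P$, and Theorem 3 needs no smoothness structure at all.

Keeping one test for each pair of models is due to Yatracos (1985). The closest work to our pruned recipe is that of Chae (2022), who applies this idea to GANs, and of Stéphanovitch et al. (2023), who obtain minimax Hölder rates with reduced discriminator classes. Hu et al. (2022) cover the discriminators and characterize sample complexity for general pairs of predictor and discriminator classes, up to a polynomial in the inverse accuracy. Theorem 3 treats only refinements, but loses only a logarithm. Its lower bound uses local packings, as in Yang and Barron (1999) and Shrotriya and Neykov (2022).

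The phenomena in Theorem 4 also have precedents. Birgé and Massart (1993) show that minimum contrast estimators can be suboptimal on large classes. The exponents $1/p$ and $2/(p+2)$ separate regret from well-specified risk in regression (Rakhlin et al., 2017). An optimal approximation factor of three is known for proper hypothesis selection (Bousquet et al., 2019), for mixtures (Aamand et al., 2025), and for evaluating IPMs that cannot be estimated (Aiyer et al., 2026). In our setting the IPM can be estimated, and this factor marks a jump between two polynomial rates.

## 3 Preliminaries

**Notation.** We write $Qh=\mathbb E_Q[h]$, and $\sigma_Q(h)$ for the standard deviation of $h$ under $Q$. The base model $\mu$ is fixed, so it does not depend on the i.i.d. sample defining $\hat P$. Suprema are assumed measurable. The discriminator set is $\mathcal H=\mathcal H_0+\mathbb R$, where $\|h\|_\infty\le b$ for $h\in\mathcal H_0$. It is *symmetric* if $\mathcal H_0=-\mathcal H_0$.

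Let $N_Q(\varepsilon)$ be the least number of cells of $\sigma_Q$-diameter at most $\varepsilon$ that partition $\mathcal H$. We abbreviate $\sigma=\sigma_\mu$ and $N=N_\mu$.

**Adversarial losses.** Let $f$ be convex and lower semicontinuous on $[0,\infty)$, strictly convex and differentiable on $(0,\infty)$, with $f(1)=0$ and conjugate $f^\star$. Put $\mathsf I_f(Q:\mu)=\mu[f(dQ/d\mu)]$ if $Q\ll\mu$, and $+\infty$ otherwise. Define

$$
d_W(\nu,Q)=\sup_{h\in W}(\nu-Q)h,\qquad \mathsf D_{f,\mathcal H}(\nu,\mu)=\sup_{h\in\mathcal H}\{\nu h-\mu f^\star(h)\}.
$$

The Fenchel–Young inequality gives, for every $Q$,

$$
\mathsf D_{f,\mathcal H}(\nu,\mu)\le d_{\mathcal H}(\nu,Q)+\mathsf I_f(Q:\mu). \tag{2}
$$

**Refinements.** On the open interval $f'((0,\infty))$, the function $\phi=f'^{-1}$ satisfies $(f^\star)'=\phi$ and $f^\star(t)=t\phi(t)-f(\phi(t))$. Fix a closed subinterval $J$ on which $\phi$ is $L$-Lipschitz, with $L>0$.

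We call $h\in\mathcal H$ *admissible* if it takes values in $J$ and $\mu\phi(h)=1$. It then defines the refinement $\mu_h=\phi(h)\mu$. Let $\mathcal M$ be the set of these refinements, assumed nonempty. The model of Husain et al. is $\mu^{\mathcal H}=\mu_{h^*}$, where $h^*$ attains $\mathsf D_{f,\mathcal H}(\hat P,\mu)$.

For the cross-entropy loss, $\phi(t)=e^t/(1-e^t)$. Taking $J=(-\infty,\ln(1-\alpha)]$ and $L=\alpha^{-2}$ allows all classifiers with outputs at most $1-\alpha$.

We call the setting *regular* if:

- $\mathcal H_0$ is convex and symmetric;
- $J=[f'(1)-2b,\,f'(1)+2b]$;
- the difference quotients of $\phi$ on $J$ are at least some $\ell>0$.

In that case the intermediate value theorem gives each $h\in\mathcal H_0$ an admissible shift $h+\lambda$ with $|\lambda-f'(1)|\le b$. This shift uniquely maximizes the concave training objective over $\lambda$, so optimal discriminators are admissible. For $f(t)=t\ln t$, every bounded convex symmetric $\mathcal H_0$ is regular, with $L=1/\ell=e^{2b}$.

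## 4 How to season without overfitting

We first collect two lemmas, then describe the pruned recipe. Generalization bounds for both recipes come next, followed by their optimality.

### 4.1 Ingredients from duality and covering

Part (ii) of the first lemma is the identity of Husain et al. (2026). We include a proof for completeness.

**Lemma 1.** *(i) For admissible $g,h$ and bounded $u$,*

$$
\|\phi(g)-\phi(h)\|_{L^2(\mu)}\le L\sigma(g-h),\qquad |(\mu_g-\mu_h)u|\le L\,\sigma(g-h)\,\sigma(u). \tag{3}
$$

*(ii) Suppose $\mathcal H$ is convex, and $h^*$ attains $\mathsf D_{f,\mathcal H}(\nu,\mu)$ and takes values in $J$. Then $h^*$ is admissible and*

$$
d_{\mathcal H}(\nu,\mu_{h^*})=\mathsf D_{f,\mathcal H}(\nu,\mu)-\mathsf I_f(\mu_{h^*}:\mu). \tag{4}
$$

*Proof.* (i) Put $r=\phi(g)-\phi(h)$. Since $\phi$ is increasing and $L$-Lipschitz, $r^2\le Lr(g-h)$. Since $\mu r=0$, Cauchy–Schwarz gives $|\mu[ru]|\le\|r\|_{L^2(\mu)}\sigma(u)$. Apply this first to $u=g-h$ and then to general $u$.

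(ii) Differentiating the objective at $h^*$ towards $h\in\mathcal H$ gives $\nu(h-h^*)\le\mu[\phi(h^*)(h-h^*)]$. The choices $h=h^*\pm1$ show that $\mu\phi(h^*)=1$. The same inequality then says that $h^*$ attains $d_{\mathcal H}(\nu,\mu_{h^*})$. Finally, $\mu_{h^*}h^*=\mu f^\star(h^*)+\mathsf I_f(\mu_{h^*}:\mu)$. ∎

The product in (3) allows us to discretize at resolution $\varepsilon$ and pay only $\varepsilon^2$.

**Lemma 2.** *Let $N(\varepsilon)<\infty$ and $\eta>0$.*

*(i) For every distribution $P$ there is $W\subseteq\mathcal H_0$ with $|W|\le N(\varepsilon)^2$ such that*

$$
d_{\mathcal H}(P,Q)\le d_W(P,Q)+L\varepsilon^2+\eta\qquad\text{for all }Q\in\mathcal M.
$$

*(ii) There is $W\subseteq\mathcal H_0$ with $|W|\le N(\varepsilon)^3$ such that*

$$
d_{\mathcal H}(Q,Q')\le d_W(Q,Q')+2L\varepsilon^2+\eta\qquad\text{for all }Q,Q'\in\mathcal M.
$$

*Proof.* Partition $\mathcal H$ into $N(\varepsilon)$ cells $\mathcal C_i$ of diameter at most $\varepsilon$. In each cell containing an admissible function, choose one, and call its refinement $Q_i$. Below, $j$ ranges over the cells that meet $\mathcal H_0$.

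(i) Let $w_{ij}$ maximize $(P-Q_i)w$ over $\mathcal C_j\cap\mathcal H_0$ to within $\eta$, and let $W$ collect these functions. If $Q=\mu_g$ with $g\in\mathcal C_i$, and $h\in\mathcal C_j\cap\mathcal H_0$, then (3) gives

$$
(P-Q)(h-w_{ij})=(P-Q_i)(h-w_{ij})+(Q_i-Q)(h-w_{ij})\le\eta+L\varepsilon^2.
$$

Take the supremum over $h$.

(ii) Let $w=w_{ii'j}$ maximize $(Q_i-Q_{i'})w$ over $\mathcal C_j\cap\mathcal H_0$ to within $\eta$. If $Q,Q'$ come from cells $i,i'$, write

$$
Q-Q'=(Q_i-Q_{i'})+(Q-Q_i)+(Q_{i'}-Q').
$$

Applied to $h-w$ with $h\in\mathcal C_j\cap\mathcal H_0$, the three terms are at most $\eta$, $L\varepsilon^2$ and $L\varepsilon^2$. ∎

The set in (i) depends on the unknown $P$ and is used only in the analysis. The set in (ii) does not, so an algorithm can use it.

### 4.2 A pruned recipe

Let $\mathcal H$ be symmetric. Fix $\tau\in\{0,1\}$ and a resolution $\varepsilon$ with $N(\varepsilon)<\infty$.

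1. Take the set from Lemma 2(ii) with $\eta=L\varepsilon^2$ and add its negatives. Call the result $W$, so that $|W|\le2N(\varepsilon)^3$.
2. Return $\tilde\mu_\tau\in\mathcal M$ minimizing $d_W(\hat P,Q)+\tau\,\mathsf I_f(Q:\mu)$ over $\mathcal M$ to within $L\varepsilon^2$.

For $\tau=0$ this is a minimum distance estimator. For $\tau=1$ in the regular setting, (2) and (4) show that step 2 is solved by running the original recipe with discriminator set $\operatorname{conv}(W)+\mathbb R$. In both cases the output has the form $\phi(h)\mu$, so sampling proceeds as for $\mu^{\mathcal H}$.

### 4.3 Fast generalization bounds

Define

$$
\mathscr U_n(m)=\sup_{W\subseteq\mathcal H_0,\ |W|\le m}\mathbb E\,d_W(P,\hat P),
$$

$$
\mathscr C_n=\min\Big\{\mathbb E\,d_{\mathcal H}(P,\hat P),\ \inf_{\varepsilon:\,N(\varepsilon)<\infty}\big[L\varepsilon^2+\mathscr U_n\big(N(\varepsilon)^2\big)\big]\Big\}.
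$$

To state rates, we use the following entropy condition with $p>0$ and $2<q\le\infty$:

$$
\ln N_\mu(\varepsilon)\le A\varepsilon^{-p}\quad\text{and}\quad \ln N_{\hat P}(\varepsilon)\le A\varepsilon^{-q}\ \text{ almost surely},\qquad\text{for all }\varepsilon>0. \tag{5}
$$

When $q=\infty$, the second requirement is dropped.

**Theorem 1.** *For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $Q\in\mathcal M$ satisfy*

$$
d_{\mathcal H}(P,Q)\le d_{\mathcal H}(\hat P,Q)+\mathscr C_n+2b\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{6}
$$

*In particular, if $\mathcal H$ is convex and $h^*$ takes values in $J$, then on the same event*

$$
d_{\mathcal H}(P,\mu^{\mathcal H})\le\mathsf D_{f,\mathcal H}(\hat P,\mu)-\mathsf I_f(\mu^{\mathcal H}:\mu)+\mathscr C_n+2b\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{7}
$$

*Under (5), $\mathscr C_n\le Cn^{-\gamma}$, where $C=C(A,b,L,p,q)$ and*

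$$
\gamma=\max\Big\{\frac1q,\ \frac{2}{p+4-2p/q}\Big\}.
$$

*Proof.* Let $Z=\sup_{Q\in\mathcal M}\{d_{\mathcal H}(P,Q)-d_{\mathcal H}(\hat P,Q)\}$. The triangle inequality gives $Z\le d_{\mathcal H}(P,\hat P)$. For the deterministic set $W$ of Lemma 2(i), we have $d_W(P,Q)\le d_W(P,\hat P)+d_{\mathcal H}(\hat P,Q)$, and hence

$$
Z\le d_W(P,\hat P)+L\varepsilon^2+\eta.
$$

Taking expectations, letting $\eta\to0$ and optimizing over $\varepsilon$ gives $\mathbb EZ\le\mathscr C_n$. Changing one sample point changes $Z$ by at most $2b/n$, so McDiarmid's inequality yields (6). Identity (4) turns (6) into (7). The rate is computed in Appendix A.2. ∎

We now compare (7) with (1).

**The complexity term.** The proof of Husain et al. gives (7) with $\mathbb E\,d_{\mathcal H}(P,\hat P)$ in place of $\mathscr C_n$, and then passes to the Rademacher complexity by symmetrization. (We read their norm and complexity on $\mathcal H_0$, since both are infinite once all constants are included.) Thus (7) is never weaker. Under (5) the rates compare as follows.

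| Entropy assumption | Rademacher bound | Theorem 1 |
|---|---|---|
| Exponent $p>2$ under both $\mu$ and $\hat P$ | $n^{-1/p}$ | $n^{-2/(p+2)}$ |
| Exponent $p$ under $\mu$ only | need not tend to $0$ | $n^{-2/(p+4)}$ |

The assumption in the second row involves only the known objects $\mu$ and $\mathcal H$. Some independence between $\mu$ and the sample is necessary for any improvement: if $\mu=\hat P$, the gap at $Q=\mu$ is exactly $d_{\mathcal H}(P,\hat P)$. Sample splitting provides this independence.

**Example (Wasserstein refinement).** Let $\mathcal H$ be the 1-Lipschitz functions on $[0,1]^d$ with $d\ge3$, and let $f(t)=t\ln t$. Then (5) holds with $p=q=d$ (Kolmogorov and Tikhomirov, 1959). For all $P$ and $\mu$, with probability at least $1-\delta$,

$$
W_1(P,\mu^{\mathcal H})\le\mathsf D_{f,\mathcal H}(\hat P,\mu)-\mathrm{KL}(\mu^{\mathcal H}:\mu)+C_d\Big(n^{-2/(d+2)}+\sqrt{\ln(1/\delta)/n}\Big).
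$$

The Rademacher term has order $n^{-1/d}$ for uniform $P$.

**The empirical terms.** The first two terms of (7) are unchanged from (1), and they can themselves have order $n^{-1/p}$. The pruned recipe replaces them by population quantities. Write $\operatorname{app}(P)=\inf_{Q\in\mathcal M}d_{\mathcal H}(P,Q)$ for the approximation error.

**Theorem 2.** *Let $\mathcal H$ be symmetric. For every $P$,*

$$
d_{\mathcal H}(P,\tilde\mu_\tau)+\tau\mathsf I_f(\tilde\mu_\tau:\mu)\le\inf_{Q\in\mathcal M}\{d_{\mathcal H}(P,Q)+\tau\mathsf I_f(Q:\mu)\}+2\operatorname{app}(P)+R, \tag{8}
$$

*where $R=4L\varepsilon^2+2d_W(P,\hat P)$. With probability at least $1-\delta$, we have $R\le\mathbb ER+4b\sqrt{\ln(1/\delta)/(2n)}$. Under (5), the choice $\varepsilon=n^{-1/(p+4-2p/q)}$ gives $\mathbb ER\le Cn^{-2/(p+4-2p/q)}$.*

*Proof.* For $Q'\in\mathcal M$, Lemma 2(ii) and symmetry give

$$
\begin{aligned}
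d_{\mathcal H}(P,\tilde\mu_\tau)&\le d_{\mathcal H}(P,Q')+d_W(Q',\tilde\mu_\tau)+3L\varepsilon^2\\
&\le2d_{\mathcal H}(P,Q')+d_W(P,\tilde\mu_\tau)+3L\varepsilon^2.
\end{aligned}
$$

For $Q\in\mathcal M$, step 2 and two triangle inequalities give

$$
d_W(P,\tilde\mu_\tau)+\tau\mathsf I_f(\tilde\mu_\tau:\mu)\le d_{\mathcal H}(P,Q)+\tau\mathsf I_f(Q:\mu)+2d_W(P,\hat P)+L\varepsilon^2.
$$

Combine these and optimize over $Q$ and $Q'$. The deviation bound is McDiarmid's inequality, and the rate is computed in Appendix A.2. ∎

For $\tau=0$, (8) reads $d_{\mathcal H}(P,\tilde\mu_0)\le3\operatorname{app}(P)+R$. For $\tau=1$, whenever Lemma 1(ii) applies to $\nu=P$, it reads

$$
d_{\mathcal H}(P,\tilde\mu_1)\le\mathsf D_{f,\mathcal H}(P,\mu)-\mathsf I_f(\tilde\mu_1:\mu)+2\operatorname{app}(P)+R. \tag{9}
$$

### 4.4 Optimality of the bounds

Consider the nonnegative losses

$$
\mathsf E_\tau(P,Q)=d_{\mathcal H}(P,Q)+\tau\big[\mathsf I_f(Q:\mu)-\mathsf D_{f,\mathcal H}(P,\mu)\big],\qquad\tau\in\{0,1\}.
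$$

Thus $\mathsf E_0$ is the IPM, and $\mathsf E_1$ is the remainder in the population form of (1). Set

$$
\Delta_n=\sup_{\varepsilon>0}\psi(\varepsilon),\qquad \psi(\varepsilon)=\min\Big\{\varepsilon^2,\ \varepsilon\sqrt{\ln N(\varepsilon)/n}\Big\}.
$$

The next theorem makes no assumption on the growth of $N$.

**Theorem 3.** *In every regular setting, for every $n$ and $\tau\in\{0,1\}$,*

$$
c\,\Delta_n\le\inf_{\hat Q}\sup_{P\in\mathcal M}\mathbb E\,\mathsf E_\tau(P,\hat Q)\le C\,\Delta_n\ln(en).
$$

*The infimum is over all estimators, and $c,C>0$ depend only on $f,b,L,\ell$. The pruned recipe attains the upper bound for suitable $\varepsilon$ and $W$.*

*Proof (sketch; full proof in Appendix A.3).* Chaining over $W$ involves $O(\ln(en))$ scales, each costing $O(\Delta_n)$. Conversely, a scale that nearly maximizes $\psi$ carries a large local packing. We shrink this packing towards zero and apply Fano's inequality to its refinements. ∎

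If $\ln N(\varepsilon)\asymp\varepsilon^{-p}$ as $\varepsilon\to0$, with $p\neq2$, the chaining sum is geometric and the logarithm disappears. The minimax rate is then exactly $n^{-2/(p+2)}\vee n^{-1/2}$.

Say that $\mathcal H$ has *uniform entropy $p$* if $\ln N_Q(\varepsilon)\le A\varepsilon^{-p}$ for all $Q$ and $\varepsilon$.

**Theorem 4.** *Let $f(t)=t\ln t$. For each statement below there are $A,c>0$, depending only on the stated parameters, such that for every large $n$ the statement holds in some regular setting on a finite space with $b=2$.*

*(a) Given $p>0$ and $2<q\le\infty$: some $P$ satisfies (5) and*

$$
\mathbb E\big[d_{\mathcal H}(P,\mu^{\mathcal H})-\mathsf D_{f,\mathcal H}(\hat P,\mu)+\mathsf I_f(\mu^{\mathcal H}:\mu)\big]\ge cn^{-\gamma}.
$$

*(b) Given $p>2$: $\mathcal H$ has uniform entropy $p$, and for $P=\mu$ we have $\mathbb E\,d_{\mathcal H}(P,\mu^{\mathcal H})\ge cn^{-1/p}$.*

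*(c) Given $p>2$ and $0\le\kappa<2$: $\mathcal H$ has uniform entropy $p$, and every estimator $\hat Q$ satisfies*

$$
\sup_P\big\{\mathbb E\,\mathsf E_1(P,\hat Q)-\kappa\operatorname{app}(P)\big\}\ge cn^{-1/p}.
$$

*Proof (sketch; full proof in Appendix A.4).* In (a), the refinement is just flexible enough to fit the sampling noise. In (b), memorizing the sample forces a global tilt of $\mu$. In (c), a linear code hides the best refinement from any $n$ observations. ∎

Part (a) shows that the exponent in Theorem 1 is optimal for every $(p,q)$. Part (b) shows that the original recipe can damage a perfect model by order $n^{-1/p}$, while $\tilde\mu_0$ and $\tilde\mu_1$ have expected error $O(n^{-2/(p+2)})$ on the same instance.

Part (c) locates a threshold. For symmetric $\mathcal H$, (4) gives $\mathsf E_1(P,\mu^{\mathcal H})\le2d_{\mathcal H}(P,\hat P)$, which has expectation $O(n^{-1/p})$. Combine this with (9) and Theorem 3. Over classes of uniform entropy $p>2$, the best remainder in (9) with coefficient $\kappa$ in place of $2$ has order

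$$
n^{-1/p}\quad\text{if }0\le\kappa<2,\qquad\qquad n^{-2/(p+2)}\quad\text{if }\kappa\ge2.
$$

## 5 Conclusion

Refining a fixed generative model with a rich discriminator set incurs a polynomially smaller generalization gap than the Rademacher bound suggests. We found the optimal exponent for this gap, the minimax rate for each regular discriminator set up to a logarithm, and the exact coefficient at which fast rates become possible under misspecification.

For discriminator sets whose Rademacher complexity already has order $n^{-1/2}$, the rate in $n$ does not improve. The pruned recipe is a statistical construction, since $W$ can be exponentially large. Finding an efficient substitute and closing the logarithmic gap in Theorem 3 remain open.

## References

- Aamand, A., Aliakbarpour, M., Chen, J. Y., and Silwal, S. (2025). How fast can you find a good hypothesis? arXiv:2509.03734.
- Aiyer, S., Mansour, Y., Moran, S., Shao, H., and Waknine, T. (2026). Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.
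- Birgé, L., and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.
- Birrell, J. (2025). Statistical error bounds for GANs with nonlinear objective functionals. arXiv:2406.16834.
- Birrell, J., Dupuis, P., Katsoulakis, M., Pantazis, Y., and Rey-Bellet, L. (2022). $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR* 23.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.
- Chae, M. (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.
- Cranko, Z., and Nock, R. (2019). Boosted density estimation remastered. *ICML*.
- Hu, L., Peale, C., and Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536.
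- Husain, H., De Bortoli, V., and Nock, R. (2026). Seasoning generative models for a generalization aftertaste. arXiv:2603.18817.
- Kim, D., Kim, Y., Kang, W., and Moon, I.-C. (2022). Refining generative process with discriminator guidance in score-based diffusion models. arXiv:2211.17091.
- Kolmogorov, A. N., and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Liang, T. (2021). How well generative adversarial networks learn distributions. *JMLR* 22.
- Liu, S., and Chaudhuri, K. (2018). The inductive bias of restricted $f$-GANs. arXiv:1809.04542.
- Rakhlin, A., Sridharan, K., and Tsybakov, A. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.
- Shrotriya, S., and Neykov, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.
- Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M., and Póczos, B. (2018). Nonparametric density estimation under adversarial losses. *NeurIPS*.
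- Stéphanovitch, A., Aamari, E., and Levrard, C. (2023). Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613.
- Yang, Y., and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Zhang, P., Liu, Q., Zhou, D., Xu, T., and He, X. (2017). On the discrimination-generalization tradeoff in GANs. arXiv:1711.02771.

## A Appendix

### A.1 Standard tools

We use three standard facts (see Boucheron et al., 2013, and Rakhlin et al., 2017).

**Dudley's bound.** Let $W$ consist of functions bounded by $b$, and let $\mathcal N(u)$ be its covering number by $L^2(\hat P)$ balls of radius $u$. For $0\le\alpha\le b$ and a universal $C$,

$$
\mathbb E\,d_W(P,\hat P)\le C\Big(\alpha+\frac1{\sqrt n}\,\mathbb E\int_\alpha^b\sqrt{\ln\mathcal N(u)}\,du\Big). \tag{10}
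$$

**Bernstein's maximal inequality.** For at most $M$ functions $v$ with $\|v\|_\infty\le2b$ and $\sigma_P(v)\le s$,

$$
\mathbb E\max_v\,(P-\hat P)v\le s\sqrt{\frac{2\ln M}{n}}+\frac{4b\ln M}{3n}. \tag{11}
$$

**Testing.** Suppose $P_1,\dots,P_M$, with $M\ge2$, satisfy $n\,\mathrm{KL}(P_i:P_j)\le\frac1{10}\ln M$ for all $i,j$. Then any test based on $n$ observations has average error at least $1/4$. This follows from Fano's inequality for $M\ge3$ and Pinsker's inequality for $M=2$. If the $P_i$ are also $s$-separated in a pseudometric, every estimator therefore has maximal risk at least $s/8$.

### A.2 Proof of the rates in Theorems 1 and 2

Let $q<\infty$ and $W\subseteq\mathcal H_0$. Split each cell of $\sigma_{\hat P}$-diameter $u/2$ according to the value of $\hat Ph\in[-b,b]$, using intervals of length $u/2$. This gives $\mathcal N(u)\le N_{\hat P}(u/2)\lceil4b/u\rceil$. Hence

$$
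\ln\mathcal N(u)\le\min\{\ln|W|,\,Cu^{-q}\}\qquad(u\le b).
$$

For $|W|\le e^k$, take $\alpha=0$ in (10) and split the integral at $k^{-1/q}$. Since $q>2$,

$$
\mathscr U_n(e^k)\le Ck^{1/2-1/q}n^{-1/2}. \tag{12}
$$

For $q=\infty$, (12) follows from $\mathcal N(u)\le|W|$.

When $\varepsilon\le1$, both $N(\varepsilon)^2$ and $2N(\varepsilon)^3$ are at most $e^k$ with $k=(3A+1)\varepsilon^{-p}$. So $\mathscr C_n$ and $\mathbb ER$ are at most

$$
C\big(\varepsilon^2+\varepsilon^{-p/2+p/q}\,n^{-1/2}\big).
$$

The two terms agree at $\varepsilon=n^{-1/(p+4-2p/q)}$, which gives the exponent $2/(p+4-2p/q)$.

Finally, (10) with $W=\mathcal H_0$ and $\alpha=\min\{b,n^{-1/q}\}$ gives $\mathscr C_n\le\mathbb E\,d_{\mathcal H}(P,\hat P)\le Cn^{-1/q}$. For $q=\infty$, use the trivial bound $2b$. ∎

### A.3 Proof of Theorem 3

For $P=\mu_g\in\mathcal M$ we have $Pg-\mu f^\star(g)=\mathsf I_f(P:\mu)$. Together with (2), this gives $\mathsf D_{f,\mathcal H}(P,\mu)=\mathsf I_f(P:\mu)$. Also $N(2b)=1$, so $\Delta_n\le4b^2$. If $N\equiv1$, then $\mathcal M=\{\mu\}$ by (3) and all terms in the theorem vanish. We assume otherwise, so that $\Delta_n>0$.

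**Upper bound.** Taking $Q=P$ in (8) gives $\mathsf E_\tau(P,\tilde\mu_\tau)\le R$. Let

$$
\varepsilon_n=\inf\{u>0:\ln N(u)\le nu^2\}>0.
$$

For $u<\varepsilon_n$ we have $\psi(u)=u^2$, so $\varepsilon_n^2\le\Delta_n$. For $u>\varepsilon_n$,

$$
\frac{\ln N(u)}n\le u\sqrt{\frac{\ln N(u)}n}=\psi(u)\le\Delta_n. \tag{13}
$$

Choose $\varepsilon=2\varepsilon_n$. If $N(\varepsilon)=1$, the construction in Lemma 2(ii) permits $W=\{0\}$, and then $R\le16L\Delta_n$.

Otherwise $n\varepsilon^2\ge\ln2$. Put $u_j=2^j\varepsilon$, and let $m$ be the first index with $u_m\ge2b$. Then $m\le C\ln(en)$. At each scale $u_j$ fix an optimal partition, with a representative in $\mathcal H_0$ for each cell meeting $\mathcal H_0$. Let $\pi_jw$ represent the cell of $w$, and choose $\pi_mw=0$. For $w\in W$,

$$
w=(w-\pi_0w)+\sum_{j=0}^{m-1}(\pi_jw-\pi_{j+1}w).
$$

As $w$ varies, the first term takes at most $2N(\varepsilon)^3\le N(\varepsilon)^4$ values, each with $\sigma\le\varepsilon$. The $j$th summand takes at most $N(u_j)^2$ values, each with $\sigma\le3u_j$. All these functions are bounded by $2b$.

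Since $dP/d\mu\le1+2bL$, we have $\sigma_P\le\sqrt{1+2bL}\,\sigma$. Applying (11) and (13) at each level gives

$$
\mathbb ER\le16L\Delta_n+C\sum_{j=0}^{m-1}\psi(u_j)\le C'\Delta_n\ln(en).
$$

**Lower bound.** Choose $\varepsilon$ with $\psi(\varepsilon)\ge\Delta_n/2$. Put $k=\min\{\ln N(\varepsilon),n\varepsilon^2\}>0$, so that $\psi(\varepsilon)=\varepsilon\sqrt{k/n}$. We have

$$
\psi(4\varepsilon)\le2\psi(\varepsilon)\le2\varepsilon^2<(4\varepsilon)^2.
$$

Hence $\psi(4\varepsilon)=4\varepsilon\sqrt{\ln N(4\varepsilon)/n}$, and the first inequality gives $\ln N(4\varepsilon)\le k/4$.

Since $N(\varepsilon)\ge e^k$, some cell of diameter at most $4\varepsilon$ cannot be split into fewer than $e^{3k/4}$ sets of diameter at most $\varepsilon$. Greedy selection in that cell, followed by shifts, gives $M=\lceil e^{3k/4}\rceil\ge2$ functions $h_i\in\mathcal H_0$ with

$$
\varepsilon/2<\sigma(h_i-h_j)\le4\varepsilon\qquad(i\ne j).
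$$

Let $a\in(0,1/2]$ be a small constant, and put $t=a\sqrt{k/n}/\varepsilon\le a$. Let $g_i$ be the admissible shift of $th_i$, and let $P_i=\mu_{g_i}$. Write $\phi_-=\min_J\phi>0$. By $\mathrm{KL}\le\chi^2$ and (3),

$$
n\,\mathrm{KL}(P_i:P_j)\le\frac{16nL^2t^2\varepsilon^2}{\phi_-}=\frac{16L^2a^2k}{\phi_-}\le\frac{\ln M}{10}
$$

once $a$ is small enough in terms of $L$ and $\phi_-$. Since $(h_i-h_j)/2\in\mathcal H_0$, for $i\neq j$ we also have

$$
d_{\mathcal H}(P_i,P_j)\ge\frac1{2t}\,\mu\big[(\phi(g_i)-\phi(g_j))(g_i-g_j)\big]\ge\frac{\ell t\varepsilon^2}8=\frac{\ell a\,\psi(\varepsilon)}8.
$$

The testing bound now gives $\max_i\mathbb E\,d_{\mathcal H}(P_i,\hat Q)\ge\ell a\Delta_n/128$. This settles $\tau=0$.

For $\tau=1$, note that $2g_i\in\mathcal H$. For every $Q$, Fenchel–Young gives

$$
\mathsf I_f(Q:\mu)\ge Qg_i-\mu f^\star(g_i)=\mathsf I_f(P_i:\mu)-(P_i-Q)g_i\ge\mathsf I_f(P_i:\mu)-\tfrac12d_{\mathcal H}(P_i,Q).
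$$

Thus $\mathsf E_1(P_i,Q)\ge\frac12\mathsf E_0(P_i,Q)$, and the lower bound carries over. ∎

### A.4 Proof of Theorem 4

For $f(t)=t\ln t$, optimizing over shifts gives $\mathsf D_{f,\mathcal H}(\nu,\mu)=\sup_{h\in\mathcal H_0}\{\nu h-\ln\mu e^h\}$. Refinements are the exponential tilts of $\mu$ by elements of $\mathcal H_0$. Each $\mathcal H_0$ below is compact, convex and symmetric, so $\mu^{\mathcal H}$ exists and (4) holds.

**Part (a).** Set

$$
r=\min\Big\{1,\frac p{p+4-2p/q}\Big\},\quad k=\lfloor(n/36)^r\rfloor,\quad a=k^{-1/p},\quad\beta=k^{-1/q},\quad\rho=\beta\sqrt{k/n}.
$$

Then $k\le n$ and $\rho\asymp n^{-\gamma}$. Moreover,

$$
\rho/a^2=\big(k^{(p+4-2p/q)/p}/n\big)^{1/2}\le1/6.
$$

On $\{0,1\}\times[k]\times\{\pm1\}$, let $\mu$ be uniform on the points with first coordinate $0$, and let $P$ be uniform on the others. Let $\mathcal H_0$ consist of the functions

$$
h_s(0,j,y)=as_jy,\qquad h_s(1,j,y)=\beta s_jy,\qquad s\in[-1,1]^k.
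$$

A grid on the cube gives $\ln N_\mu(\varepsilon)\le k\ln\lceil2a/\varepsilon\rceil\le C_pk(a/\varepsilon)^p=C_p\varepsilon^{-p}$. For $q<\infty$, the same argument bounds $\ln N_{\hat P}$ with exponent $q$. So (5) holds.

Put $z_j=\hat P(1,j,1)-\hat P(1,j,-1)$. The variable $nz_j$ is a sum of $n$ independent symmetric $\{0,\pm1\}$ variables. Its second moment is $v=n/k\ge1$, and its fourth moment is at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|nz_j|\ge\sqrt v/2$. Therefore

$$
\mathbb E\,d_{\mathcal H}(P,\hat P)=\beta\,\mathbb E\|z\|_1\ge\rho/2,\qquad\mathbb E\|z\|_2^2=1/n.
$$

From $\cosh x\ge1+x^2/2$ and $\ln(1+u)\ge2u/3$ on $[0,1/2]$, we get $\ln\mu e^{h_s}\ge a^2\|s\|_2^2/(3k)$. Hence

$$
\mathbb E\,\mathsf D_{f,\mathcal H}(\hat P,\mu)\le\mathbb E\sup_{s\in\mathbb R^k}\Big\{\beta\langle s,z\rangle-\frac{a^2\|s\|_2^2}{3k}\Big\}=\frac{3\rho^2}{4a^2}\le\frac\rho8.
$$

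By (4) and the triangle inequality, the quantity inside the expectation in (a) is

$$
d_{\mathcal H}(P,\mu^{\mathcal H})-d_{\mathcal H}(\hat P,\mu^{\mathcal H})\ge d_{\mathcal H}(P,\hat P)-2d_{\mathcal H}(\hat P,\mu^{\mathcal H})\ge d_{\mathcal H}(P,\hat P)-2\mathsf D_{f,\mathcal H}(\hat P,\mu).
$$

Its expectation is at least $\rho/4$.

**An entropy estimate for (b) and (c).** From now on $\beta=n^{-1/p}$. Write $\operatorname{aco}V=\operatorname{conv}(V\cup-V)$. Suppose $\mathcal H_0\subseteq\operatorname{aco}U+\beta\operatorname{aco}V$, where $U,V$ are finite sets of functions bounded by $3$. We claim that for all $Q$,

$$
\ln N_Q(\varepsilon)\le2(12/\varepsilon)^p\big[\ln(2|U|)+n^{-1}\ln(2|V|)\big]. \tag{14}
$$

We use Maurey's sampling argument. Each element of $\operatorname{aco}V$ is the mean of a distribution on $V\cup-V$. Averaging $j$ independent draws shows that it lies within $3/\sqrt j$ in $L^2(Q)$ of one of at most $(2|V|)^j$ averages. So $\operatorname{aco}V$ splits into at most $(2|V|)^{\lceil36/u^2\rceil}$ sets of diameter at most $u$, and one set suffices if $u\ge6$.

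Since $p>2$, the logarithm of this number is at most $2(6/u)^p\ln(2|V|)$. Apply this to $U$ with $u=\varepsilon/2$ and to $V$ with $u=\varepsilon/(2\beta)$ to obtain (14).

**Part (b).** Let $P=\mu$ be uniform on the pairs $(j,y)\in[12n]\times\{\pm1\}$, and let

$$
\mathcal H_0=\operatorname{aco}\{y+\beta\mathbf 1_S(j):S\subseteq[12n],\ |S|\le n\}.
$$

This class has uniform entropy $p$ by (14), with $|U|=1$ and $|V|\le2^{12n}$.

Every element of $\mathcal H_0$ has the form $ty+\beta v(j)$ with $|v|\le1$. So for large $n$, the $j$-marginal of $\mu^{\mathcal H}$ has density at most $e^{2\beta}\le2$ with respect to the uniform distribution. Put $x=\mu^{\mathcal H}y$ and $\bar y=\hat Py$. Taking $S$ to be the set of observed indices gives

$$
d_{\mathcal H}(\hat P,\mu^{\mathcal H})\ge\bar y-x+5\beta/6.
$$

Now let $Q=(1+\beta y/2)\mu$. It satisfies $Qy=\beta/2$ and $\mathrm{KL}(Q:\mu)\le\beta^2/4$. Also $(\hat P-Q)\mathbf 1_S\in[-1/12,1]$ whenever $|S|\le n$. By (4) and (2),

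$$
d_{\mathcal H}(\hat P,\mu^{\mathcal H})\le d_{\mathcal H}(\hat P,Q)+\mathrm{KL}(Q:\mu)\le|\bar y|+7\beta/12+\beta^2/4.
$$

Together these give $x\ge\beta/4-2|\bar y|-\beta^2/4$. Since $-y\in\mathcal H_0$, we have $d_{\mathcal H}(P,\mu^{\mathcal H})\ge x$. Finally, $\mathbb E|\bar y|\le n^{-1/2}=o(\beta)$, so the expected distance is at least $\beta/8$ for large $n$.

**Part (c).** Fix a prime $m\ge5$ with $(1+\kappa)(1+7/m)<3$, and let $M=4m^3n$. Given $(w_t,v_t)\in\mathbb F_m\times\mathbb F_m^{6n}$ for $t\in[M]$, define

$$
c_{i,\theta}(t)=iw_t+\langle\theta,v_t\rangle,\qquad(i,\theta)\in\mathbb F_m\times\mathbb F_m^{6n}.
$$

We choose the $(w_t,v_t)$ so that:

1. any $n$ of the vectors $v_t$ are linearly independent;
2. for $(i,\theta)\ne0$, the function $c_{i,\theta}$ has at most $2M/m$ zeros.

Such a choice exists. Under independent uniform sampling, property 1 fails with probability at most $\binom Mn m^{n}m^{-6n}\le(4e/m^2)^n<1/2$. By Hoeffding's inequality, property 2 fails with probability at most $m^{6n+1}e^{-2M/m^2}=m^{6n+1}e^{-8mn}<1/2$.

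The sample space is $\mathbb F_m\sqcup([M]\times\mathbb F_m)$, and $\mu$ is uniform on its first part. Let $S_{i,\theta}$ be the graph of $c_{i,\theta}$, and let $P_{i,\theta}$ be uniform on $S_{i,\theta}$. Put $\mathcal H_0=\operatorname{aco}\{h_{i,\theta}\}$, where

$$
h_{i,\theta}=\begin{cases}\mathbf 1_{\{i\}}-1/m&\text{on }\mathbb F_m,\\ \beta\,(1+2\cdot\mathbf 1_{S_{i,\theta}})&\text{on }[M]\times\mathbb F_m.\end{cases}
$$

This class has uniform entropy $p$ by (14), with $|U|=m$ and $|V|\le m^{6n+1}$.

*A good refinement exists.* Let $Q_i$ give mass $1/m+2\beta$ to $i$, and mass $1/m-2\beta/(m-1)$ to every other point of $\mathbb F_m$. For large $n$, this is the tilt of $\mu$ by $sh_{i,\theta}$ for some $s\in[0,1]$, so $Q_i\in\mathcal M$. Also $\mathrm{KL}(Q_i:\mu)\le\chi^2(Q_i:\mu)\le8m\beta^2$.

We have $P_{i,\theta}h_{i,\theta'}\in[\beta,3\beta]$ and $Q_ih_{i,\theta'}=2\beta$. For $j\ne i$, property 2 gives $P_{i,\theta}h_{j,\theta'}\in[\beta,\beta(1+4/m)]$, while $Q_ih_{j,\theta'}=-2\beta/(m-1)$. Hence $d_{\mathcal H}(P_{i,\theta},Q_i)\le\beta(1+7/m)$. Using (2),

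$$
\operatorname{app}(P_{i,\theta})\le\beta(1+7/m),\qquad\mathsf D_{f,\mathcal H}(P_{i,\theta},\mu)\le\beta(1+7/m)+8m\beta^2. \tag{15}
$$

*The sample does not reveal it.* Draw $(i,\theta)$ uniformly, and then draw $n$ observations from $P_{i,\theta}$. Condition on $i$ and on the observed indices $t$. By property 1, the values at distinct indices are independent and uniform. The sample is therefore independent of $i$.

We may assume $\hat Q\ll\mu$ almost surely, since otherwise $\mathbb E\,\mathsf E_1=\infty$ for some $P_{i,\theta}$. Independence then gives $\mathbb E\,\hat Q(\{i\})=1/m$, so

$$
\mathbb E\,d_{\mathcal H}(P_{i,\theta},\hat Q)\ge\mathbb E\,(P_{i,\theta}-\hat Q)h_{i,\theta}=3\beta.
$$

Combining this with (15) and $\mathsf I_f\ge0$, some $P=P_{i,\theta}$ satisfies

$$
\mathbb E\,\mathsf E_1(P,\hat Q)-\kappa\operatorname{app}(P)\ge\beta\big[3-(1+\kappa)(1+7/m)-8m\beta\big].
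$$

By the choice of $m$, the right side is at least $cn^{-1/p}$ for all large $n$. ∎
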